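# UNBIASED EQUAL-WEIGHT PARTICLE FILTERS AT HIGH SAMPLING RATES: A CUBE-ROOT LAW OF COLLAPSE AND ITS SHARPNESS

Claude

*Autonomous unpublished manuscript*

A bounded function $g$ of a Markov process is observed in white noise $m$ times per unit of time, and a particle filter returns to $N$ equally weighted particles after each observation. We ask how much balanced sampling can achieve in this situation. Assuming that the increments of $g(X)$ have diffusive size, we show that every filter whose sampling steps are unbiased collapses when $N\ll\sqrt m$. At any fixed positive time, the expected distance between the $g$-values of two particles is $O((N/\sqrt m)^{1/3})$. For Brownian motion on a torus with smooth $g$, we show that neither the exponent $1/3$ nor the threshold $\sqrt m$ can be improved. On the circle, sorted stratified resampling has mean square error $O(1/N)$ as soon as $N\ge C\sqrt m$. In any dimension, a new unbiased scheme has this error when $N\ge m^{1/2+\varepsilon}$. The last two results concern smooth test functions, and their constants depend on the time horizon and on the supremum of the integrated observations.

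## 1. State space models with frequent observations.

Let $(X_t)$ be a time homogeneous Markov process on a Polish space, let $m\ge4$ be an integer and put $\delta=1/m$. The model has two components.

*States*: $X_0,X_\delta,X_{2\delta},\dots$ is a Markov chain with transition kernel $A$.

*Observations*: With standard normal variables $\xi_k$ that are independent of each other and of the states,

$$Y_k=\delta\,g(X_{k\delta})+\sqrt\delta\,\xi_k. \tag{1}$$

This is the usual discretization of nonlinear filtering in continuous time. Künsch ([14], Section 4.4) argues that a filter which draws a fresh i.i.d. sample after each observation has an asymptotic variance of order $m$ in this model, and he recommends carrying weights forward instead. Earlier in the same paper he develops balanced sampling, for both the accept–reject and the importance resampling filter. How far can balancing, of any kind, repair a filter that returns to equal weights at each step?

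The answer depends on the ratio $\theta$ below. We measure the spread of a distribution $\lambda$ by $\Gamma(\lambda)$:

$$\theta=\frac N{\sqrt m},\qquad \Gamma(\lambda)=\iint|g(x)-g(x')|\,\lambda(dx)\lambda(dx').$$

The negative result needs only that, for some constant $D$ and all $x$,

$$|g(x)|\le D,\qquad|Ag(x)-g(x)|\le D\delta,\qquad\int(g(x')-g(x))^2A(x,dx')\le D\delta. \tag{2}$$

By Itô's formula, this holds for the diffusions in Theorem 5 of [14]. Under (2) and for $\theta\le1$, every unbiased filter has expected spread at most $C(\theta^{1/3}+\theta/t)$ at time $t$ (Theorem 1). The sampling may use the positions of the particles, and the draws may be dependent in any way. The true filter keeps its spread, so the error does not vanish (Corollary 1).

The positive results are for Brownian motion on a torus with smooth $g$. Tree-based resampling attains the order $\theta^{1/3}$ on average over a time interval (Theorem 2). On the circle, for a bounded horizon and bounded integrated observations, a sufficiently large constant value of $\theta$ already gives mean square error $O(1/N)$ for Lipschitz test functions (Theorem 3). Thus a constant factor in $N$ separates the failure of all unbiased filters from the ordinary Monte Carlo rate. In higher dimensions we obtain this rate for smooth test functions when $\theta\ge m^\varepsilon$ (Theorem 4).

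Earlier work on this regime treats particular algorithms. Branching with minimal variance has a mean square error bound of order $\sqrt m/N$; see Crisan, Gaines and Lyons [5] and Chapter 9 of [1]. Exact rates and extensions are in [3, 13]. Hairer and Weare [11] exhibit the instability of ordinary branching as $\delta\to0$ and remove it by attaching a memory variable to each particle. Zhu et al. [18] give a Brownian example in which multinomial resampling has bias of order $m/N$. When the log-weights are of order $\delta$ rather than $\sqrt\delta$, several schemes have a continuous time limit for fixed $N$ [2].

Sorted stratified resampling is due to Kitagawa [12]. Gerber, Chopin and Whiteley [9] bound its one-step variance by $O(N^{-2})$, and Li et al. [15] prove one-step optimality among schemes with independent draws. Summing the one-step bound gives $m/N^2$, which is of order $1/N$ only when $N$ is at least of order $m$. We know of no earlier lower bound for the whole class of unbiased filters in model (1), and of no earlier proof of the rate $1/N$ for such a filter with $N$ close to $\sqrt m$.

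Section 2 collects estimates for the exact recursion. Section 3 defines the class of filters and the two algorithms used for the upper bounds. Section 4 contains the theorems.

## 2. Filtering recursions.

We write $\lambda(\varphi)$ for the integral of $\varphi$, and $B(\lambda,b)(\varphi)=\lambda(b\varphi)/\lambda(b)$ for the Bayes operator. The law $f_k$ of $X_{k\delta}$ given $Y_1,\dots,Y_k$ satisfies

$$f_k=B(f_{k-1}A,b_k),\qquad b_k=\exp(Y_kg-\delta g^2/2).$$

Positive constants $c,C$ may change from line to line, but never depend on $m$ or $N$. We use $\|\cdot\|_p$ for norms of random variables, $\|\cdot\|_{L_p}$ for norms with respect to Lebesgue measure, and $\|\cdot\|_{(s)}$ for the $C^s$-norm.

### 2.1. *A single update.*

The derivatives of $B(\lambda,\exp(yg-ag^2))(\varphi)$ with respect to $(y,a)$ are joint cumulants of bounded variables. So Taylor's formula gives, for all $\lambda$ and all $|\varphi|\le1$,

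$$B(\lambda,b_k)(\varphi)=\lambda(\varphi)+Y_k\operatorname{Cov}_\lambda(\varphi,g)+O(Y_k^2+\delta), \tag{3}$$

with a constant depending only on $D$.

### 2.2. *Many updates.*

The positive results use the following setting.

**(T)** $X$ is standard Brownian motion on $\mathbb R^d/\mathbb Z^d$, $X_0$ is uniform and $g$ is infinitely differentiable.

We denote the heat semigroup by $A_\tau$, so that $A=A_\delta$. For Theorems 3 and 4 the observations are held fixed, as in [14].

**(O)** The partial sums $\eta_k=Y_1+\dots+Y_k$ satisfy $|\eta_k|\le\rho$ for $k\delta\le T$.

For data from (1), the probability of (O) tends to one as $\rho\to\infty$, uniformly in $m$. Under (T) and (O), constants may depend on $d,g,T,\rho$. Note that $|Y_k|\le2\rho$, so each derivative of $b_k$ is bounded uniformly in $k$. Put

$$L_{n,n}\varphi=\varphi,\qquad L_{k,n}\varphi=A(b_{k+1}L_{k+1,n}\varphi),\qquad\gamma_n(\varphi)=\int L_{0,n}\varphi\,dx.$$

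Then $f_n=\gamma_n/\gamma_n(1)$. The next proof applies the summation by parts of [14], Theorem 5, to Brownian bridges.

LEMMA 1. *Assume* (T) *and* (O). *Let $0\le k\le n\le mT$, $\tau=(n-k)\delta$ and $u=L_{k,n}\varphi$.*

(i) *Both $L_{k,n}1$ and the density of $\gamma_n$ lie between $c$ and $C$.*

(ii) *$\|u\|_{(s)}\le C_s\|\varphi\|_{(s)}$ for every $s$.*

(iii) *If $d=1$ and $\varphi$ is Lipschitz, then $|u|+|u'|\le CA_{2\tau}(|\varphi|+|\varphi'|)$. If $\tau>0$, also $|u|+|u'|\le C\tau^{-1/2}A_{2\tau}|\varphi|$.*

PROOF. We may assume $\tau>0$. Let $p_\tau$ be the $\mathcal N(0,\tau I)$ density, let $\beta$ be a Brownian bridge on $[0,\tau]$, and put $\omega_t=x+tz/\tau+\beta_t$. Then

$$u(x)=\int_{\mathbb R^d}p_\tau(z)\varphi(x+z)\Theta(x,z)\,dz,\qquad\Theta=\mathbf E[e^V],\quad V=\sum_{l=1}^{n-k}\log b_{k+l}(\omega_{l\delta}). \tag{4}$$

Up to a bounded term, $V$ and each of its partial derivatives in $(x,z)$ have the form $\sum_lY_{k+l}h_l$. Here $h_l=h(l\delta/\tau,\omega_{l\delta})$ for a fixed smooth function $h$ on $[0,1]\times\mathbb R^d/\mathbb Z^d$. This sum equals

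$$\eta_nh_{n-k}-\eta_kh_0-\sum_l\eta_{k+l-1}(h_l-h_{l-1}).$$

The process $\omega$ is a Brownian motion with drift $z/\tau-\beta_t/(\tau-t)$. By Itô's formula, the last display is a stochastic integral with quadratic variation at most $C$, plus a term bounded by

$$C\Big(1+|z|+\int_0^\tau\frac{|\beta_t|}{\tau-t}\,dt\Big).$$

Since $\|\beta_t\|_p\le C\sqrt{p(\tau-t)}$, both integrals have $p$-norm at most $C\sqrt p$ for $p\ge2$, and hence have Gaussian tails. The inequalities of Hölder and Jensen now give

$$|\partial^\alpha\Theta(x,z)|\le C_\alpha e^{C_\alpha|z|},\qquad\Theta(x,z)\ge ce^{-C|z|}.$$

This proves (i), because the density of $\gamma_n$ at $x$ is $\int p_\tau(z)\Theta(x-z,z)\,dz$ with $k=0$. Differentiating (4) gives (ii). For (iii), use $(1+|z|/\sqrt\tau)e^{C|z|}p_\tau(z)\le Cp_{2\tau}(z)$; for the second bound, first integrate the term containing $\varphi'$ by parts in $z$. □

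## 3. Algorithms with equally weighted particles.

### 3.1. *Unbiased filters.*

The particles can be propagated before or after the update. To cover both orders, let $(P,P')$ be either $(A,I)$ or $(I,A)$, where $I$ is the identity kernel. An *unbiased filter of size $N$* is a sequence of random probability measures $\mu_0,\nu_1,\mu_1,\nu_2,\dots$ such that, for all $k\ge1$:

- $\mathbf E[\nu_k\mid\mu_{k-1}]=\mu_{k-1}P$, and $\xi_k$ is independent of $(\nu_k,X_{k\delta})$;
- $\mu_k$ is the empirical distribution of $N$ points, with ties allowed;
- $\mathbf E[\mu_k\mid\nu_k,Y_k]=f_k^NP'$, where $f_k^N=B(\nu_k,b_k)$.

The estimate of $f_k$ is $f_k^N$. Unbiasedness given the whole past implies the two conditions on the means.

The accept–reject filter of [14], with or without an auxiliary index, has $\nu_k=\mu_{k-1}A$. So does every exactly unbiased stratification of it. In sampling importance resampling from the prior, $\nu_k$ is the empirical distribution of the proposals. Their number is arbitrary, and so is the unbiased resampling scheme. The choice $(I,A)$ with $\nu_k=\mu_{k-1}$ covers methods that resample and propagate jointly, such as the bootstrap form of randomized sequential quasi-Monte Carlo [8].

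### 3.2. *Sorted stratified resampling.*

Assume (T) with $d=1$, and identify the circle with $[0,1)$. Let $f_0^N$ be uniform. For $k\ge0$, let $F^{-1}$ be the quantile function of $f_k^N$. Then $\mu_k$ is the empirical distribution of the points

$$F^{-1}\big((j-U_j)/N\big),\qquad j=1,\dots,N,$$

where the $U_j$ are new independent uniform variables on $(0,1)$. Moving these points independently according to $A$ gives $\nu_{k+1}$.

The $j$th point lies in the *stratum* $I_j=[F^{-1}(\frac{j-1}N+),F^{-1}(\frac jN)]$. The interiors of the strata are disjoint, and each has $f_k^N$-mass at most $1/N$.

### 3.3. *Compensated resampling.*

Assume (T) with any $d$, and put $s_0=2d+1$. We cancel the resampling error at low frequencies by slightly tilting the subsequent moves. The first ingredient is a form of the cube method of Deville and Tillé [7], in which balancing constraints are dropped one at a time.

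LEMMA 2. *Let $\lambda=\sum_j\pi_j\delta_{x_j}$ be a finitely supported distribution on the torus and let $N'\ge1$ be an integer. There is a random multiset $\mathcal X$ of $N'$ of the points $x_j$ such that $R(u)=\sum_{x\in\mathcal X}u(x)-N'\lambda(u)$ satisfies*

$$\mathbf E[R(u)]=0,\qquad|R(u)|\le C_d\|u\|_{(s_0)}\qquad\text{for all }u.$$

PROOF. List the real trigonometric monomials as $e_1=1,e_2,\dots$ by increasing frequency. Start from the vector $w=(N'\pi_j)$. If $w$ has $r>0$ noninteger coordinates, then $r\ge2$. Choose $h\ne0$ supported on them with $\sum_jh_je_l(x_j)=0$ for all $l<r$. Move in direction $h$ or $-h$ until one of these coordinates becomes an integer, choosing the probabilities so that the mean displacement is zero. Repeat until $w$ is integral, and take it as the vector of multiplicities.

The sum $\sum_jw_je_l(x_j)$ is constant while $r>l$. Afterward at most $l$ coordinates move, each within a unit interval. Hence $|R(e_l)|\le l$. The $l$th Fourier coefficient of $u$ is $O(l^{-s_0/d}\|u\|_{(s_0)})$, and $\sum_l l^{1-s_0/d}<\infty$. □

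Fix $0<\varepsilon\le1/2$ and assume $N\ge m^{1/2+\varepsilon}$, which implies $\theta\ge N^\varepsilon$. Put

$$q=s_0+d,\qquad J=\lfloor N^{\varepsilon/(4q)}\rfloor,\qquad s=2q+\lceil4q/\varepsilon\rceil. \tag{5}$$

Let $\mathcal H$ be the space of real trigonometric polynomials with mean zero and frequencies in $[-J,J]^d$. The filter has the form $(P,P')=(I,A)$ with $\mu_k=\nu_{k+1}$. It starts with an i.i.d. uniform sample $\nu_1$, and passes from $f_k^N$ to $\nu_{k+1}$ as follows.

1. Apply Lemma 2 to $f_k^N$ twice, independently, with sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. This gives halves $\mathcal X_1,\mathcal X_2$ with errors $R_1,R_2$.

2. Call $\mathcal X_i$ *regular* if $\sum_{x\in\mathcal X_i}|\nabla v(x)|^2\ge(N/J)\|\nabla v\|_{L_2}^2$ for all $v\in\mathcal H$. In that case let $v_i\in\mathcal H$ be the unique solution of
$$\sum_{x\in\mathcal X_i}\nabla v_i(x)\cdot\nabla u(x)=-R_{3-i}(Au)\qquad(u\in\mathcal H). \tag{6}$$
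Otherwise let $v_i=0$.

3. Move each $x\in\mathcal X_i$ independently to $x+\sqrt\delta\,\zeta$, where $\zeta$ has density
$$p_1(z)\Big(1+\sqrt{\pi/(2\delta)}\ \nabla v_i(x)\cdot\operatorname{sign}(z)\Big). \tag{7}$$
The sign is taken coordinatewise. The new points form $\nu_{k+1}$.

Each half corrects the error of the other half, and this preserves unbiasedness. For a given past, write

$$Q_k(u)=\mathbf E[\nu_{k+1}(u)\mid\mathcal X_1,\mathcal X_2]-f_k^N(Au).$$

LEMMA 3. *For $N\ge N_0(d,\varepsilon)$, the step is well defined and $\nu_{k+1}$ has conditional mean $f_k^NA$. Always $|Q_k(u)|\le CJ^qN^{-1}\|u\|_{(s_0)}$. If both halves are regular, then $|Q_k(u)|\le C\sqrt{\delta/N}\,\|u\|_{(s)}$.*

PROOF. For $v\in\mathcal H$, Cauchy–Schwarz applied to the Fourier series gives

$$\|v\|_{(s_0)}\le CJ^{s_0-1+d/2}\|\nabla v\|_{L_2},\qquad\|\nabla v\|_{L_\infty}\le CJ^{d/2}\|\nabla v\|_{L_2}.$$

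Taking $u=v_i$ in (6) and using Lemma 2, we obtain $\|\nabla v_i\|_{L_\infty}\le CJ^q/N$. The perturbation in (7) is therefore at most $CJ^q/\theta\le CN^{-3\varepsilon/4}$, and (7) is a probability density for $N\ge N_0$. Given $\mathcal X_i$, the function $v_i$ is linear in $R_{3-i}$ and so has mean zero. Hence, given $\mathcal X_i$, each point of $\mathcal X_i$ moves according to $A$. This proves unbiasedness.

By Taylor's formula, the mean of $u(x+\sqrt\delta\zeta)$ under (7) is

$$Au(x)+\nabla v_i(x)\cdot\nabla u(x)+O\big(\sqrt\delta\,|\nabla v_i(x)|\,\|u\|_{(2)}\big).$$

Thus $NQ_k(u)=\widetilde Q(u)+O(\sqrt\delta J^q\|u\|_{(2)})$, where

$$\widetilde Q(u)=\sum_{i=1}^2\Big(R_{3-i}(Au)+\sum_{x\in\mathcal X_i}\nabla v_i(x)\cdot\nabla u(x)\Big),\qquad|\widetilde Q(u)|\le CJ^q\|u\|_{(s_0)}.$$

This gives the first bound. If both halves are regular, $\widetilde Q$ vanishes on $\mathcal H$ and on constants. We may then replace $u$ by the tail of its Fourier series, whose $C^{s_0}$-norm is at most $CJ^{q-s}\|u\|_{(s)}$. Hence $|\widetilde Q(u)|\le CN^{-1}\|u\|_{(s)}$. Since $N^{-1}\le\sqrt\delta$ and $J^q\le\sqrt N$, the second bound follows. □

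## 4. Theoretical properties.

In Sections 4.1–4.3 the data come from (1), and expectations cover both the data and the algorithm. From Section 4.4 on, the data are fixed.

We begin with an informal explanation of the cube root. Suppose that the $g$-values of the particles have spread $w$. An update asks for about $Nw\sqrt\delta$ particles to be transferred across a typical level of $g$. This is less than one particle, so an unbiased transfer has variance at least about $Nw\sqrt\delta$. Because $\Gamma$ is concave, the noise lowers it by about $\delta w^2/\theta$ per step. Diffusion raises it by about $\delta/w$, and the two effects balance at $w^3=\theta$.

The gap in this argument is that diffusion raises $\Gamma$ much faster when the particles form tight clusters, and an arbitrary scheme may produce clusters on all scales. We therefore modify $\Gamma$ so that it gains little from diffusion but still registers noise at most levels.

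### 4.1. *A concave measure of spread.*

Fix $K\ge1$, and let $\mathcal G$ be the set of $K$-Lipschitz distribution functions on $\mathbb R$ with a finite mean. For $G\in\mathcal G$, consider the continuous ranked probability score (see, e.g., [10]),

$$S(G,z)=\int_{-\infty}^zG(v)^2\,dv+\int_z^\infty(1-G(v))^2\,dv.$$

Put $F_\lambda(z)=\lambda(g\le z)$. Since $\Gamma(\lambda)=2\int F_\lambda(1-F_\lambda)\,dz$, the mean score is

$$S(G,\lambda):=\int S(G,g(x))\,\lambda(dx)=\tfrac12\Gamma(\lambda)+\|F_\lambda-G\|_{L_2}^2.$$

We define

$$\Phi(\lambda)=\min_{G\in\mathcal G}S(G,\lambda).$$

The minimum is attained. Indeed, $F_\lambda$ is constant to the left of $-D$ and to the right of $D$. Letting $G$ approach $0$ and $1$ there with slope $K$ cannot increase the score, so the Arzelà–Ascoli theorem applies. The minimizer $G_\lambda$ is the $L_2$-projection of $F_\lambda$ on a convex set. It is therefore unique, and

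$$S(G,\lambda)\ge\Phi(\lambda)+\|G-G_\lambda\|_{L_2}^2\qquad(G\in\mathcal G). \tag{8}$$

As a minimum of linear functions, $\Phi$ is concave.

LEMMA 4. *Under* (2),

$$\tfrac12\Gamma(\lambda)\le\Phi(\lambda)\le\sqrt{\operatorname{Var}_\lambda(g)}+1/K,\qquad\Phi(\lambda A)\le\Phi(\lambda)+2DK\delta.$$

PROOF. The first inequality is clear. The derivative $\partial_zS(G,z)=2G(z)-1$ is bounded by one and is $2K$-Lipschitz. If $G$ is uniform on the interval of length $1/K$ centered at $\lambda(g)$, then $S(G,z)\le1/K+|z-\lambda(g)|$. This gives the second inequality. For the last one, integrate

$$S(G_\lambda,z')\le S(G_\lambda,z)+(2G_\lambda(z)-1)(z'-z)+K(z'-z)^2$$

with $z=g(x)$ and $z'=g(x')$ against $\lambda(dx)A(x,dx')$. □

We shall use the Hardy–Littlewood maximal theorem ([16], Chapter I) in two forms. First, if $\Delta^*(z)$ is the supremum of the averages of $|\Delta|$ over closed intervals containing $z$, then $\|\Delta^*\|_{L_2}\le C\|\Delta\|_{L_2}$. Second, for any $\lambda$ and $a>0$, the complement of

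$$\mathcal A(\lambda,a)=\{z:|F_\lambda(v)-F_\lambda(z)|\le a|v-z|\text{ for all }v\}$$

has Lebesgue measure at most $C/a$. The following lemma is the main step.

LEMMA 5. *Let $\mu$ be a random probability measure with mean $\lambda$. Then, with an absolute constant $c$,*

$$\Phi(\lambda)-\mathbf E[\Phi(\mu)]\ge c\int_{\mathcal A(\lambda,K/2)}\operatorname{Var}(F_\mu(z))\,dz.$$

PROOF. Put $\Delta=G_\mu-G_\lambda$. Since $\mathbf E[S(G_\lambda,\mu)]=\Phi(\lambda)$, (8) shows that the left side is at least $\mathbf E\|\Delta\|_{L_2}^2$. By the maximal theorem, it suffices to prove that

$$|F_\mu(z)-F_\lambda(z)|\le7\Delta^*(z)\qquad\text{for }z\in\mathcal A(\lambda,K/2). \tag{9}$$

Fix such a $z$. The function $U(v)=F_\lambda(z)+\frac K2(v-z)^+$ dominates $F_\lambda$. So $\min(G_\lambda,U)$, which belongs to $\mathcal G$, is everywhere at least as close to $F_\lambda$ as $G_\lambda$ is. By uniqueness, $G_\lambda\le U$. The same argument from below gives

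$$F_\lambda(z)-\tfrac K2(z-v)^+\le G_\lambda(v)\le F_\lambda(z)+\tfrac K2(v-z)^+. \tag{10}$$

In particular, $G_\lambda(z)=F_\lambda(z)$.

Let $a=F_\mu(z)-F_\lambda(z)$, and suppose $a>0$. Since $\Delta$ is continuous, $|\Delta(z)|\le\Delta^*(z)$, so (9) holds if $\Delta(z)\ge a$. Otherwise

$$r=\frac{a-\Delta(z)}K=\frac{F_\mu(z)-G_\mu(z)}K>0.$$

Consider

$$\widetilde G(v)=\max\big\{G_\mu(v),\ \min(G_\mu(z)+K(v-z),\,F_\mu(z))\big\}.$$

This function belongs to $\mathcal G$. Wherever it differs from $G_\mu$, we have $v>z$ and $G_\mu(v)<\widetilde G(v)\le F_\mu(z)\le F_\mu(v)$. By uniqueness, $\widetilde G=G_\mu$, so $G_\mu$ has slope $K$ on $[z,z+r]$. By (10), $\Delta(z+v)\ge\Delta(z)+Kv/2$ for $0\le v\le r$. Averaging over $v$ gives

$$\Delta^*(z)\ge\Delta(z)+\tfrac14(a-\Delta(z)).$$

Hence $a\le4\Delta^*(z)-3\Delta(z)\le7\Delta^*(z)$. For $a<0$, argue in the same way to the left of $z$. □

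### 4.2. *Collapse of all unbiased filters.*

THEOREM 1. *Assume* (1), (2) *and $N\le\sqrt m$. For every unbiased filter of size $N$ and every $t=k\delta>0$,*

$$\mathbf E[\Gamma(\mu_k)]+\mathbf E[\Gamma(f_k^N)]\le C\Big(\theta^{1/3}+\frac\theta t\Big),$$

*where $C$ depends only on $D$.*

PROOF. Take $K=\theta^{-1/3}$, and note that $\delta\le\theta^2\le K^{-2}$. Put $v_k=\mathbf E[\Phi(\nu_k)]$ and $\lambda_k=f_k^NP'$.

We first treat propagation and update. By concavity and Lemma 4,

$$v_{k+1}\le\mathbf E[\Phi(\mu_k)]+CK\delta. \tag{11}$$

The function $S(G_{\nu_k},g(\cdot))$ has oscillation at most $2D$. Apply (3) to it. Because $\mathbf E[Y_k\mid\nu_k]$ and $\mathbf E[Y_k^2]$ are $O(\delta)$, we obtain, using Lemma 4 for the second bound,

$$\mathbf E[\Phi(f_k^N)]\le v_k+C\delta,\qquad\mathbf E[\Phi(\lambda_k)]\le v_k+CK\delta. \tag{12}$$

Next we bound the loss due to sampling. On the event $|\xi_k|\le1$ we have $f_k^N\le C_1\nu_k$ for a constant $C_1$. On this event, $\mathcal A(\lambda_k,K/2)$ therefore contains

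$$\mathcal A_k=[-D,D]\cap\mathcal A\big(\nu_kP',K/(2C_1)\big).$$

This set depends only on $\nu_k$, and its complement in $[-D,D]$ has measure at most $C/K$.

An integer-valued variable with mean $a$ has variance at least $\frac12\operatorname{dist}(a,\mathbb Z)$, and $NF_{\mu_k}(z)$ is an integer. Lemma 5, applied conditionally on $(\nu_k,Y_k)$, thus gives

$$\mathbf E[\Phi(\lambda_k)-\Phi(\mu_k)]\ge\frac c{N^2}\,\mathbf E\Big[1_{\{|\xi_k|\le1\}}\int_{\mathcal A_k}\operatorname{dist}(NF_{\lambda_k}(z),\mathbb Z)\,dz\Big]. \tag{13}$$

Put $\kappa(z)=\operatorname{Cov}_{\nu_k}(P'1_{\{g>z\}},g)$ and $\sigma^2=\operatorname{Var}_{\nu_k}(g)$. Then $|\kappa|\le\sigma\le D$. For $|\xi_k|\le1$, (3) yields

$$NF_{\lambda_k}(z)=NF_{\nu_kP'}(z)-\theta\kappa(z)\xi_k+O(N\delta).$$

The average of $\operatorname{dist}(\cdot,\mathbb Z)$ over an interval of length $l\le1$ is at least $l/4$. Restricting $\xi_k$ to $|\xi_k|\le\min(1,1/(2D))$, where its density is bounded below, we get

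$$\mathbf E\big[1_{\{|\xi_k|\le1\}}\operatorname{dist}(NF_{\lambda_k}(z),\mathbb Z)\,\big|\,\nu_k\big]\ge c\theta|\kappa(z)|-CN\delta. \tag{14}$$

By (2), $\int_{-D}^D\kappa(z)\,dz=\operatorname{Cov}_{\nu_k}(P'g,g)\ge\sigma^2-C\delta$. Together with Lemma 4, this gives

$$\int_{\mathcal A_k}|\kappa|\,dz\ge\sigma^2-C\delta-\frac{C\sigma}K\ge\frac{\sigma^2}2-\frac C{K^2}\ge\frac{\Phi(\nu_k)^2}4-\frac C{K^2}. \tag{15}$$

Now combine (11)–(15) with Jensen's inequality. Since $\theta/N^2=\delta/\theta$ and $1/(\theta K^2)=K$, we arrive at

$$v_{k+1}\le v_k-\alpha v_k^2+\beta,\qquad\alpha=c\delta/\theta,\quad\beta=CK\delta.$$

We have $v_k\le D+1$, $\delta/\theta\le1$ and $K\delta\le1$. After decreasing $c$, we may therefore assume $\alpha v_k\le1/2$ and $\alpha\beta\le1/4$. With $\omega=\sqrt{\beta/\alpha}$, the recursion reads

$$v_{k+1}-\omega\le(v_k-\omega)\big(1-\alpha(v_k+\omega)\big),$$

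and the last factor is nonnegative. So $x_k=(v_k-\omega)^+$ satisfies $x_{k+1}\le x_k/(1+\alpha x_k)$ and $x_1\le1/\alpha$. By induction, $x_k\le1/(\alpha k)$. Hence

$$v_k\le C\sqrt{K\theta}+\frac{C\theta}{k\delta}=C\Big(\theta^{1/3}+\frac\theta t\Big).$$

By (12) and concavity, $\mathbf E[\Phi(f_k^N)]$ and $\mathbf E[\Phi(\mu_k)]$ exceed $v_k$ by at most $CK\delta\le C\theta^{1/3}$. Finally, $\Gamma\le2\Phi$. □

The true filter does not collapse. So the failure already shows in the estimates of the first two moments of $g$.

COROLLARY 1. *Under the conditions of Theorem* 1,

$$\mathbf E\big[|(f_k^N-f_k)(g^2)|+2D|(f_k^N-f_k)(g)|\big]\ge e^{-D^2t}\operatorname{Var}(g(X_t))-C\Big(\theta^{1/3}+\frac\theta t\Big).$$

PROOF. The variable inside the expectation is at least $\operatorname{Var}_{f_k}(g)-\operatorname{Var}_{f_k^N}(g)$, and $\operatorname{Var}_{f_k^N}(g)\le D\,\Gamma(f_k^N)$. It remains to bound the first variance from below.

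Under $\widetilde{\mathbf E}$, let $X,X'$ be independent copies of the state process, and let the $Y_l$ be i.i.d. $\mathcal N(0,\delta)$ and independent of both. Put $\Lambda=\prod_{l\le k}b_l(X_{l\delta})$, define $\Lambda'$ likewise, and let $\overline\Lambda=\widetilde{\mathbf E}[\Lambda\mid Y_1,\dots,Y_k]$. Then

$$\mathbf E[\operatorname{Var}_{f_k}(g)]=\tfrac12\widetilde{\mathbf E}\big[(g(X_t)-g(X_t'))^2\,\Lambda\Lambda'/\overline\Lambda\big].$$

Given $X$ and $X'$, the mean of $\log(\Lambda\Lambda')$ is at least $-D^2t$, and the mean of $\log\overline\Lambda$ is at most $\log\widetilde{\mathbf E}[\overline\Lambda]=0$. By Jensen's inequality, the conditional mean of $\Lambda\Lambda'/\overline\Lambda$ is at least $e^{-D^2t}$. □

The errors in Corollary 1 are bounded variables. A positive lower bound therefore persists on the event (O) when $\rho$ is large, so the corollary can be compared directly with Theorems 3 and 4.

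### 4.3. *The cube root cannot be improved.*

Consider sampling importance resampling in which each particle makes one independent move and the tree-based algorithm of [4] is used. We need two properties of its multiplicities $N_j$, which have means $N\pi_j$ and sum $N$. Each differs from its mean by less than one, and their covariances are nonpositive ([14], Section 3.2.1 and Lemma 3).

THEOREM 2. *Assume* (1) *and* (T) *with nonconstant $g$, and start this filter from an i.i.d. uniform sample. There are $c,t_0,\theta_0>0$ such that, for $2\le N\le\theta_0\sqrt m$, the average of $\mathbf E[\Gamma(\mu_k)]$ over $t_0\le k\delta<2t_0$ is at least $c\,\theta^{1/3}$.*

PROOF. Put $w=\theta^{1/3}\le1$, $e=\exp(ig/w)$ and $\Psi(\lambda)=|\lambda(e)|^2$. Since $\delta\le w^6$,

$$Ae=e\Big(1-\frac{\delta|\nabla g|^2}{2w^2}\Big)+O(\delta/w).$$

By independence of the moves, $\mathbf E[\Psi(\nu_{k+1})\mid\mu_k]=|\mu_k(Ae)|^2+N^{-1}\mu_k(1-|Ae|^2)$. Moreover,

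$$\iint|\nabla g(x)|^2\cos\frac{g(x)-g(x')}w\,\mu_k(dx)\mu_k(dx')\ge\mu_k(|\nabla g|^2)-\frac{C\Gamma(\mu_k)}w.$$

Since $N\ge2$, it follows that

$$\mathbf E[\Psi(\nu_{k+1})-\Psi(\mu_k)]\le-\frac\delta{w^2}\Big(\tfrac12\mathbf E[\mu_k(|\nabla g|^2)]-\frac{C\,\mathbf E[\Gamma(\mu_k)]}w-Cw\Big). \tag{16}$$

By (3), the update increases the mean of $\Psi$ by at most $C\delta$. Resampling increases it by the mean conditional variance of $\mu_{k+1}(e)$. The rows of the covariance matrix of $(N_j)$ sum to zero and its off-diagonal entries are nonpositive. So this conditional variance is at most

$$\frac2{N^2}\sum_j\operatorname{Var}(N_j)\le\frac2{N^2}\sum_j|N\pi_j-1|\le\frac CN(|Y_{k+1}|+\delta)\exp(C|Y_{k+1}|)\,\Gamma(\nu_{k+1}).$$

Its mean is at most $C\delta w^{-3}(\mathbf E[\Gamma(\mu_k)]+\sqrt\delta)$. Thus (16) holds with $\mu_{k+1}$ in place of $\nu_{k+1}$, after increasing $C$.

By (3), $\mathbf E[\mu_k(|\nabla g|^2)]$ changes by $O(\delta)$ per step. It therefore stays above $\frac12\int|\nabla g|^2dx>0$ for $k\delta\le2t_0$, if $t_0$ is small. Sum over $t_0\le k\delta<2t_0$ and use $0\le\Psi\le1$. The average in the theorem is then at least $cw-Cw^2-Cw^3/t_0$, which proves the claim for small $\theta_0$. □

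### 4.4. *Decomposition of the error.*

From now on assume (T) and (O), and consider the algorithms of Sections 3.2 and 3.3. In both, $\nu_{k+1}$ has conditional mean $f_k^NA$, where $f_0^N$ is uniform. We use a stopped version of the standard martingale for the unnormalized filter [6].

Let $Z_0=1$ and $Z_k=\prod_{l\le k}\nu_l(b_l)$. By Lemma 1(i), there is a constant $C_*\ge1$ such that $C_*\inf_xL_{k,n}1(x)\ge\gamma_n(1)+1$ for all $k\le n\le mT$. Let $\chi_k$ be the indicator of the event $\max_{l\le k}Z_l\le C_*$, and put

$$M_n(\varphi)=\sum_{k=0}^{n-1}\chi_kZ_k\,(\nu_{k+1}-f_k^NA)(b_{k+1}L_{k+1,n}\varphi). \tag{17}$$

The summands are martingale differences. For such differences $d_k$ and $p\ge2$, Burkholder's inequality gives $\|\sum d_k\|_p^2\le C_p\sum\|d_k\|_p^2$.

LEMMA 6. *If $\chi_n=1$, then $M_n(\varphi)=Z_nf_n^N(\varphi)-\gamma_n(\varphi)$. In all cases,*

$$|f_n^N(\varphi)-f_n(\varphi)|\le C\big(|M_n(\varphi)|+\|\varphi\|_{(0)}|M_n(1)|\big).$$

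PROOF. Without $\chi_k$, the $k$th summand is $Z_{k+1}f_{k+1}^N(L_{k+1,n}\varphi)-Z_kf_k^N(L_{k,n}\varphi)$. If $\chi_n=1$, the sum telescopes, and

$$\gamma_n(1)\big(f_n^N(\varphi)-f_n(\varphi)\big)=M_n(\varphi)-f_n^N(\varphi)M_n(1).$$

If $\chi_n=0$, let $l$ be the first index with $Z_l>C_*$. Then $M_n(1)=Z_lf_l^N(L_{l,n}1)-\gamma_n(1)\ge1$, and the bound is trivial. □

### 4.5. *The Monte Carlo rate at the threshold.*

Sorted resampling adds little noise when the strata are short. The strata are short when the errors on small intervals are small. We show that these two statements can be closed into a single inequality, over all scales down to $\sqrt\delta$, once $\theta$ exceeds a constant.

THEOREM 3. *Assume* (T) *with $d=1$, and* (O). *There are constants $\theta_1$ and $C$, depending only on $g,T,\rho$, such that for $N\ge\theta_1\sqrt m$ the filter of Section* 3.2 *satisfies*

$$\mathbf E\big[(f_n^N(\psi)-f_n(\psi))^2\big]\le\frac CN\big(\|\psi\|_{L_\infty}+\|\psi'\|_{L_\infty}\big)^2$$

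*for all $n\le mT$ and all Lipschitz functions $\psi$ on the circle.*

PROOF. Assume $\theta\ge1$. For $\sqrt\delta\le r\le1/2$, let $\varphi_{x,r}(z)=(1-\operatorname{dist}(z,x)/r)^+$. This function has integral $r$. Let $W$ be the smallest number such that

$$\|M_n(\varphi_{x,r})\|_4^2\le W\,r^2(\sqrt\delta/r)^{3/4}\qquad\text{for all }x,\ r\text{ and }n\le mT. \tag{18}$$

It is finite for given $m$ and $N$, because the summands in (17) are bounded. We shall prove that $W\le C(1+W)/\theta$.

*Lengths of the strata.* Let $\ell_k(x)$ be the length of the stratum at time $k$ whose interior contains $x$, or zero if there is none. Suppose that $\chi_k=1$ and $\ell_k(x)\ge4r$ with $r\ge\sqrt\delta$. Then one of the two functions $\varphi=\varphi_{x\pm r,r}$ vanishes outside the interior of this stratum. For that function,

$$Z_kf_k^N(\varphi)\le C_*/N\le C_*r/\theta,\qquad\gamma_k(\varphi)\ge cr.$$

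If $\theta_1$ is large, this forces $|M_k(\varphi)|\ge cr/2$. By Markov's inequality and (18),

$$\mathbf P[\chi_k\ell_k(x)\ge a]\le C(1+W)^2(\sqrt\delta/a)^{3/2}.$$

This holds for all $a>0$, since it is trivial for $a<4\sqrt\delta$. Integration gives

$$\|\chi_k\min(\ell_k(x)/a,1)\|_2\le C(1+W)(\sqrt\delta/a)^{3/4},\qquad\mathbf E[\chi_k\ell_k(x)]\le C(1+W)^2\sqrt\delta. \tag{19}$$

*Local mass.* Since each stratum receives one point, $|\mu_k(\varphi)-f_k^N(\varphi)|\le\|\varphi'\|_{L_1}/N$. With (18) and Lemmas 1 and 6, this implies

$$\|\chi_kZ_k\mu_k(\varphi_{x,\sqrt\delta})\|_2\le C(1+W)\sqrt\delta.$$

Let $h\ge0$. Comparing Gaussian densities gives $Ah(z)\le CA_{2\delta}h(x)$ whenever $\operatorname{dist}(z,x)\le\sqrt\delta$. Hence $Ah\le C\delta^{-1/2}\int\varphi_{x,\sqrt\delta}\,A_{2\delta}h(x)\,dx$. By Minkowski's inequality,

$$\|\chi_kZ_k\mu_k(Ah)\|_2\le C(1+W)\|h\|_{L_1}. \tag{20}$$

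*The martingale differences.* For a Lipschitz function $\varphi$, put $v=b_{k+1}L_{k+1,n}\varphi$ and $u=Av=L_{k,n}\varphi$. The $k$th summand in (17) is the sum of two successive martingale differences,

$$d_k'=\chi_kZ_k(\mu_k-f_k^N)(u),\qquad d_k''=\chi_kZ_k(\nu_{k+1}-\mu_kA)(v).$$

Take $\varphi=\varphi_{x,r}$, and put $r_k=(r^2+(n-k)\delta)^{1/2}$. Use the first bound of Lemma 1(iii) when $\tau\le r^2$ and the second otherwise. Since $\delta\le r^2$, we obtain

$$\|u'\|_{L_\infty}+\|v'\|_{L_\infty}\le Cr/r_k^2,\qquad\|u'\|_{L_1}+\|v'\|_{L_1}\le Cr/r_k. \tag{21}$$

Given the past, $N(\mu_k-f_k^N)(u)$ is a sum of independent centered variables, the $j$th of which is bounded by $o_j=\int_{I_j}|u'|$. Its fourth moment is thus at most $3(\sum_jo_j^2)^2$. By (21),

$$\sum_jo_j^2\le\frac{Cr}{r_k}\int|u'(z)|\min(\ell_k(z)/r_k,1)\,dz.$$

Using (19), Minkowski's inequality and $N^{-2}=\delta/\theta^2$, we get

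$$\|d_k'\|_4^2\le C(1+W)\frac\delta{\theta^2}\Big(\frac r{r_k}\Big)^2\Big(\frac{\sqrt\delta}{r_k}\Big)^{3/4}. \tag{22}$$

Likewise, $N(\nu_{k+1}-\mu_kA)(v)$ is conditionally a sum of independent centered variables. By the Gaussian Poincaré inequality, the one belonging to a particle at $z$ has $p$th moment at most $C\delta^{p/2}A(|v'|^p)(z)$ for $p=2,4$. (The case $p=4$ follows by applying the case $p=2$ to the square.) With (20), (21) and $\chi_kZ_k\le C_*$, this gives

$$\|d_k''\|_4^4\le C(1+W)^2\frac{\delta^2}{N^2}\Big(\frac{r^4}{r_k^6}+\frac{r^4}{Nr_k^7}\Big).$$

Since $Nr_k\ge\theta\ge1$,

$$\|d_k''\|_4^2\le C(1+W)\frac\delta\theta\Big(\frac r{r_k}\Big)^2\frac{\sqrt\delta}{r_k}. \tag{23}$$

*Closing the inequality.* We have $\sqrt\delta\le r_k$ and

$$\delta\sum_{k<n}r_k^{-11/4}\le\int_0^\infty(r^2+\tau)^{-11/8}\,d\tau=\tfrac83r^{-3/4}.$$

Burkholder's inequality with (22) and (23) therefore shows that (18) holds with $C(1+W)/\theta$ in place of $W$. So $W\le C(1+W)/\theta$, and $W\le1$ if $\theta_1\ge2C$.

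*Conclusion.* Now let $\varphi$ satisfy $|\varphi|\le1$ and $|\varphi'|\le1$. By Lemma 1(iii), $|u'|$ and $|v'|$ are bounded by $C$. Hence $\|d_k''\|_2^2\le C\delta/N$ and, by (19),

$$\|d_k'\|_2^2\le\frac C{N^2}\int\mathbf E[\chi_k\ell_k(z)]\,dz\le\frac{C\sqrt\delta}{N^2}=\frac{C\delta}{\theta N}.$$

Summing over $k$ gives $\|M_n(\varphi)\|_2^2\le C/N$, and Lemma 6 completes the proof. □

The last display shows that all resampling steps together contribute only $O(1/(\theta N))$ to the variance of (17). This is $o(1/N)$ whenever $N/\sqrt m\to\infty$.

### 4.6. *Higher dimensions.*

THEOREM 4. *Assume* (T) *and* (O). *Let $0<\varepsilon\le1/2$, and let $s$ be as in* (5). *If $N\ge\max(m^{1/2+\varepsilon},N_0)$, the unbiased filter of Section* 3.3 *satisfies*

$$\mathbf E\big[(f_n^N(\psi)-f_n(\psi))^2\big]\le\frac CN\|\psi\|_{(s)}^2\qquad(n\le mT),$$

*where $C$ depends only on $d,g,T,\rho,\varepsilon$.*

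PROOF. The claim is trivial for bounded $N$, so we may take $N$ large. The term $k=0$ in (17) has $p$-norm at most $C_pN^{-1/2}\|\varphi\|_{(0)}$.

For $k\ge1$, condition on the two halves. This splits the $k$th term into two successive martingale differences. The first is $\chi_kZ_kQ_k(b_{k+1}L_{k+1,n}\varphi)$. The second is $\chi_kZ_k$ times an average of $N$ conditionally independent centered variables. Because the density (7) is at most $2p_1$, the second has $p$-norm at most $C_p\sqrt{\delta/N}\,\|\varphi\|_{(1)}$.

Lemma 1(ii), the first bound of Lemma 3, Burkholder's inequality and Lemma 6 give the preliminary estimate

$$\|f_n^N(\varphi)-f_n(\varphi)\|_p\le C_p\Big(\frac{J^q}\theta+\frac1{\sqrt N}\Big)\|\varphi\|_{(s_0)}\le C_pN^{-3\varepsilon/4}\|\varphi\|_{(s_0)}. \tag{24}$$

We use it to show that irregular halves are rare. For a half $\mathcal X_i$ at time $k$, let

$$\Xi=\sum_e\Big|\frac1{|\mathcal X_i|}\sum_{x\in\mathcal X_i}e(x)-f_k(e)\Big|,$$

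where $e$ runs through the real trigonometric monomials with frequency in $[-2J,2J]^d$. There are $O(J^d)$ of them, each with $C^{s_0}$-norm $O(J^{s_0})$. By (24) and Lemma 2,

$$\|\Xi\|_p\le C_pJ^qN^{-3\varepsilon/4}\le C_pN^{-\varepsilon/2}.$$

For $v\in\mathcal H$, the nonnegative function $|\nabla v|^2$ is a combination of these monomials, with coefficients bounded by $2\|\nabla v\|_{L_2}^2$. By Lemma 1(i), the density of $f_k$ is at least some $c_1>0$. Hence

$$\sum_{x\in\mathcal X_i}|\nabla v(x)|^2\ge|\mathcal X_i|\,(c_1-2\Xi)\|\nabla v\|_{L_2}^2.$$

So $\mathcal X_i$ is regular if $\Xi\le c_1/4$ and $N$ is so large that $J\ge6/c_1$. Markov's inequality with $p=2/\varepsilon$ shows that a given half is irregular with probability at most $C/N$.

Now use the second bound of Lemma 3 when both halves are regular, and the first bound otherwise. By orthogonality of the martingale differences,

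$$\|M_n(\varphi)\|_2^2\le C\Big(\frac1N+m\,\frac\delta N+m\,\frac{J^{2q}}{N^2}\cdot\frac1N\Big)\|\varphi\|_{(s)}^2\le\frac CN\|\varphi\|_{(s)}^2,$$

because $J^q\le\theta$. Lemma 6 gives the result. □

### 4.7. *Scope of the results.*

Theorem 1 concerns filters that combine a fixed number of equal weights with exactly unbiased sampling at every step. It does not cover filters that carry weights forward, the ticket method of [11], or transport methods such as the feedback particle filter [17], whose steps are not unbiased in our sense. Nor does it cover the balanced accept–reject rule of [14], Section 3.1.2, which is only approximately unbiased. The theorem shows that some departure from the class is necessary if the sample size is to be independent of the sampling rate.

The scheme of Section 3.3 shows what unbiased sampling can achieve, and we make no claim about its computing time. Theorems 3 and 4 are not uniform in $T$. For $d\ge2$, we do not know how much of the factor $m^\varepsilon$ in Theorem 4 is needed.
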